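# A square-root law for distributed stochastic gradient descent with Gaussian one-bit compressive sensing

Claude

*Autonomous unpublished manuscript*

**Abstract:** *Quantized compressive sensing lets a worker replace a sparse gradient by the signs of $M$ random projections. The convergence analysis of Mitra and Khisti asks two things of the decoder: a bounded error, and a bias that is at most a fraction $\mu<1$ of the mean gradient. We determine how many measurements these requirements cost. For $s$-sparse unit vectors in $\mathbb R^N$ ($s\ge8$, $N\ge12$) and freshly drawn Gaussian matrices, the least worst-case mean squared error of an unbiased decoder has order*

$$V=\frac NM\min\Big\{1,\frac{s\log(eN/s)}{M}\Big\}.$$

*An $O(MN)$-time decoder attains it. Every decoder that meets the bias condition for all distributions of such gradients has error at least $c(1-\mu)^2V$. For fixed $\mu$, a bounded error therefore takes $M\asymp\sqrt{Ns\log(eN/s)}$ measurements, although $s\log(eN/s)$ suffice for recovery. We also obtain matching bounds for approximately sparse gradients. Finally, for smooth convex problems in which workers encode each stochastic gradient directly, the same threshold applies to every server algorithm, biased or not, once the number of messages is sufficiently large.*

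## 1 Introduction

In synchronous stochastic gradient descent (SGD), $K$ workers send gradients to a parameter server, which averages them and updates the model. Since the gradients are long, they are often compressed [2]. Mitra and Khisti [18] proposed to exploit their sparsity as follows:

- Each worker multiplies its gradient by a random matrix and keeps one bit of each entry.
- The server reconstructs each gradient by a compressive sensing decoder.
- The reconstructions are averaged and used in a gradient step.

They proved an $O(1/\sqrt T)$ rate after $T$ iterations, assuming that the squared reconstruction error is at most $\beta$ and that the mean error is at most $\mu<1$ times the norm of the true gradient. The number of measurements does not appear in their theorem. We ask how large it must be for both hypotheses to hold.

Two bodies of work suggest different answers. One-bit compressive sensing [4, 12, 19] recovers an $s$-sparse direction in $\mathbb R^N$ from about $s\log(eN/s)$ signs. Normalized binary iterative hard thresholding (NBIHT) has error $\tilde O(s/M)$ [15], and Chen and Maleki [6] extended this to approximately sparse signals. These guarantees do not give a relative bias bound. Unbiased compressors built from random projections or rotations [1, 20, 23] do satisfy such a bound. However, their guarantees do not improve with sparsity, and they need order $N$ bits for bounded relative variance.

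In this paper we show that, for Gaussian matrices, the answer is the geometric mean of these two counts. We make three contributions:

1. We give an exactly unbiased decoder whose variance adapts to sparsity (Theorem 1).
2. For $s\ge8$ and $N\ge12$, we prove a lower bound of the same order, logarithm included, for every decoder that meets the bias condition on all gradient distributions in the class (Theorem 2). This is the main result.
3. We derive a non-convex convergence rate with explicit dependence on $M$ (Theorem 3). We also find the minimax rate for smooth convex problems when the number of messages is large, with no condition on the bias (Theorem 4).

The decoder combines known ideas. Friedlander et al. [7] observed that an NBIHT step from an independent starting point is unbiased before thresholding. Mayekar et al. [17] used side information to obtain an unbiased estimate whose variance is proportional to the distance from that information. Horváth and Richtárik [10] debiased one compressor with a second.

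To the best of our knowledge the lower bound is new. Ben-Haim and Eldar [3] showed that unbiasedness can cancel the benefit of sparsity in a linear model with Gaussian noise. The one-bit Cramér–Rao bounds in [8, 14] rely on noise before the quantizer, and the unbiased one-bit bounds in [13] let the encoder be designed freely. Our measurements are noiseless, so the likelihood is an indicator function and has no Fisher information in the usual sense.

## 2 Motivation

Near a stationary point, individual stochastic gradients remain large while their mean is small. A bias bound relative to the mean then forces the decoding errors of different gradients to cancel exactly. We will see that the mean of the decoder must therefore be a linear map.

In particular, the decoder must respond to an arbitrarily small entry in any of the $N$ coordinates. It cannot suppress those coordinates by thresholding, so each of them contributes variance. Sparsity still helps, because it reduces the variance per coordinate from order $1/M$ to order $s\log(eN/s)/M^2$. The square root arises from summing this quantity over $N$ coordinates.

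## 3 Background

Throughout, $N\ge2$, $1\le s\le N$, and $L=s\log(eN/s)$, so that $1\le L\le N$. The letters $c,C$ denote positive absolute constants, $\|\cdot\|$ is the Euclidean norm, and $\operatorname{sign}(0)=1$. The operator $H_s$ keeps $s$ entries of largest magnitude and sets the others to zero. The quantity $\|v\|_{(s)}=\|H_sv\|$ is a norm.

### 3.1 One-bit compressive sensing

For $\varphi\sim\mathcal N(0,I_N)$ and unit vectors $g,u$, rotation invariance gives

$$\mathbb E[\varphi\operatorname{sign}\langle\varphi,g\rangle]=\sqrt{2/\pi}\,g,\qquad \mathbb P\big(\operatorname{sign}\langle\varphi,g\rangle\ne\operatorname{sign}\langle\varphi,u\rangle\big)=\frac{\angle(g,u)}{\pi}\le\frac{\|g-u\|}{2}.\tag{1}$$

Jensen's inequality gives $\exp(\mathbb E\|\varphi\|_{(s)}^2/(4s))\le s^{-1}\sum_i\mathbb Ee^{\varphi_i^2/4}=\sqrt2N/s$. Hence

$$\mathbb E\|\varphi\|_{(s)}\le2\sqrt L.\tag{2}$$

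We also need the standard Gilbert–Varshamov packing.

**Lemma 1** *For $1\le d\le N_1$ there is a set $\mathcal Z$ of $d$-sparse unit vectors in $\mathbb R^{N_1}$, at mutual distance at least $1/2$, with $\log|\mathcal Z|\ge c\,d\log(eN_1/d)$.*

**Proof.** Take $d$ disjoint blocks of length $r=\lfloor N_1/d\rfloor$, and place one entry $\pm d^{-1/2}$ in each. The resulting vectors are words of length $d$ over $2r$ letters. Words at Hamming distance greater than $d/8$ are at Euclidean distance at least $1/2$. A Hamming ball of radius $d/8$ contains at most $(8e)^{d/8}(2r)^{d/8}\le(2r)^{3d/4}$ words. Greedy selection gives $|\mathcal Z|\ge(2r)^{d/4}$, and $2r\ge\max\{2,N_1/d\}$. ■

### 3.2 Fisher information of one bit

If a random variable with density $\rho$ and distribution function $F$ is compared with a threshold $t$, the resulting bit has Fisher information $\rho(t)^2/(F(t)(1-F(t)))$ about $t$. The next lemma controls the small denominators.

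**Lemma 2** *If $\rho$ is locally absolutely continuous and $B=\int(\rho')^2<\infty$, then*

$$\int_{\{0<F<1\}}\frac{\rho^2}{F(1-F)}\le12B^{1/3}.$$

**Proof.** By Cauchy–Schwarz, $|\rho(t)-\rho(t')|\le\sqrt{B|t-t'|}$. Thus $\rho\ge\rho(t)/2$ within distance $\rho(t)^2/(4B)$ of $t$, which gives $F(t)\ge\rho(t)^3/(8B)$. Consequently

$$\int\frac{\rho^2}{F}\le2B^{1/3}\int\rho F^{-2/3}=6B^{1/3}.$$

The same bound holds with $1-F$ in place of $F$. Adding the two proves the lemma. ■

## 4 Proposed approach

### 4.1 Problem formulation

A worker holding $g\in\mathbb R^N$ sends $\|g\|$ and

$$y=\operatorname{sign}(\Phi g-\tau)\in\{-1,1\}^M.\tag{3}$$

The rows $\varphi_1,\dots,\varphi_M$ of $\Phi$ are independent $\mathcal N(0,I_N)$ vectors. The threshold vector $\tau$ is independent of $\Phi$ and has an arbitrary fixed law, which allows dithering. The pair $(\Phi,\tau)$ is drawn afresh for each message, independently of $g$, and is known to the server through a shared seed. A decoder is any measurable, possibly randomized, function $\tilde g$ of $(\Phi,\tau,y,\|g\|)$.

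For $0\le\eta\le1$, define

$$\Sigma=\{g:\|g\|=1,\ \|g-H_sg\|\le\eta\},\qquad V=\frac NM\min\Big\{1,\ \frac LM+\min\Big\{\eta,\frac NM\Big\}\Big\}.\tag{4}$$

Exact sparsity is the case $\eta=0$. We consider two assumptions on the decoder.

**Assumption 1** *There is $\beta<\infty$ such that $\mathbb E\|\tilde g-g\|^2\le\beta$ for every $g\in\Sigma$.*

This is the error bound (7) of [18], weakened to hold in mean square.

**Assumption 2** *There is $0\le\mu<1$ such that, for every random $g$ with finite support in $\Sigma$,*

$$\|\mathbb E[\tilde g-g]\|\le\mu\|\mathbb Eg\|.$$

This is Assumption 4 of [18]. We require it as a property of the decoder, valid whatever the distribution of the sparse gradients. Every unbiased decoder satisfies it with $\mu=0$.

**Lemma 3** *Under Assumptions 1 and 2 there is a matrix $A$ with $\mathbb E\tilde g=Ag$ for every fixed $g\in\Sigma$, and $A_{ii}\ge1-\mu$ for all $i$.*

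**Proof.** Write $m(g)=\mathbb E\tilde g$, and let $A$ have columns $m(e_i)$. By Assumption 2, a finitely supported distribution with mean zero also has $\mathbb Em(g)=0$. The uniform distribution on $\{e_i,-e_i\}$ gives $m(-e_i)=-m(e_i)$.

Given $g\in\Sigma$, assign weight $1$ to $g$ and weight $|g_i|$ to $-\operatorname{sign}(g_i)e_i$, and normalize. This distribution has mean zero, so $m(g)=\sum_ig_i\,m(e_i)=Ag$. Finally, the point mass at $e_i$ gives $\|Ae_i-e_i\|\le\mu$. ■

**Note:** Fresh randomness cannot be dispensed with. If $\Phi$ and $\tau$ are fixed, $m$ takes at most $2^M$ values on $\Sigma$. For $s\ge2$ this contradicts Lemma 3.

### 4.2 Proposed decoder

Take $\tau=0$. We describe the decoder for $\|g\|=1$. In general the server multiplies the output by $\|g\|$. For a unit vector $u$ and a batch $\mathcal B$ of rows, put

$$v(u,\mathcal B)=u+\frac{\sqrt{\pi/2}}{|\mathcal B|}\sum_{j\in\mathcal B}\big(y_j-\operatorname{sign}\langle\varphi_j,u\rangle\big)\varphi_j.\tag{5}$$

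Let $R\ge0$ be the largest integer with $2^{R+1}-2\le M/2$, so that $2^R>M/8$. Choose disjoint batches $\mathcal B_1,\dots,\mathcal B_R$ with $|\mathcal B_r|=2^r$. The remaining rows, at least $M/2$ of them, form $\mathcal B_*$. Starting from $u_0=e_1$, compute

$$u_r=\frac{H_sv(u_{r-1},\mathcal B_r)}{\|H_sv(u_{r-1},\mathcal B_r)\|}\quad(1\le r\le R),\qquad\tilde g=v(u_R,\mathcal B_*).\tag{6}$$

If a denominator vanishes, set $u_r=e_1$. This is NBIHT on doubling batches, with the last step left unthresholded. It takes $O(MN)$ arithmetic operations.

**Theorem 1** *For every $M\ge1$ and every $g\ne0$, the decoder (6) satisfies $\mathbb E\tilde g=g$ and*

$$\mathbb E\|\tilde g-g\|^2\le C\,\frac NM\min\Big\{1,\ \frac LM+\frac{\|g-H_sg\|}{\|g\|}\Big\}\|g\|^2.$$

*In particular, run it with sparsity $s$ when $\eta\le N/M$, and with sparsity $N$ otherwise. It then satisfies Assumptions 1 and 2 with $\beta=CV$ and $\mu=0$.*

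**Proof.** Let $\|g\|=1$ and $\eta_g=\|g-H_sg\|$. Consider one step $v=v(u,\mathcal B)$ from a fixed unit vector $u$. Write $k=|\mathcal B|$, $\delta=\|u-g\|$ and $\xi_j=y_j-\operatorname{sign}\langle\varphi_j,u\rangle$. Equation (1) gives $\mathbb Ev=g$ and $\mathbb E\xi_j^2\le2\delta$.

Choose a two-dimensional subspace containing $u$ and $g$, and split vectors into components parallel and perpendicular to it. The variable $\xi_j$ depends only on the direction of $\varphi_j^\parallel$. It is therefore independent of $(\|\varphi_j^\parallel\|,\varphi_j^\perp)$, and

$$\mathbb E\|v-g\|^2\le\frac{\pi N\delta}{k},\qquad\mathbb E\|(v-g)^\parallel\|^2\le\frac{2\pi\delta}{k}.\tag{7}$$

Given the $\xi_j$, the vector $(v-g)^\perp$ has the law of $\varsigma\varphi^\perp$, where $\varphi$ is standard Gaussian and $\varsigma^2=\frac{\pi}{2k^2}\sum_j\xi_j^2$. We have $\mathbb E\varsigma^2\le\pi\delta/k$, and $\mathbb E\|\varphi^\perp\|_{(s)}\le\mathbb E\|\varphi\|_{(s)}$ by Jensen's inequality. Combining this with (2) and (7) yields

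$$\mathbb E\|v-g\|_{(s)}\le7\sqrt{L\delta/k}.\tag{8}$$

Let $S$ be the union of the supports of $H_sv$ and $H_sg$. Since $H_sv$ is a best $s$-sparse approximation of the restriction $v_S$,

$$\|H_sv-g\|\le\|H_sg-v_S\|+\|v_S-g_S\|+\|g_{S^c}\|\le2\eta_g+2\sqrt2\,\|v-g\|_{(s)}.$$

Normalization at most doubles the distance to the unit vector $g$. Put $x_r=\mathbb E\|u_r-g\|$. The batches are independent, so (8) and Jensen's inequality give

$$x_r\le4\eta_g+40\sqrt{Lx_{r-1}2^{-r}}\le4\eta_g+\frac{x_{r-1}}4+1600L2^{-r}.$$

As $x_0\le2$, induction shows that $x_r\le6\eta_g+3200L2^{-r}$. Hence $x_R\le C\min\{1,\eta_g+L/M\}$.

The batch $\mathcal B_*$ is independent of $u_R$. Thus $\mathbb E\tilde g=g$, and (7) gives $\mathbb E\|\tilde g-g\|^2\le2\pi Nx_R/M$. For the last assertion, observe that sparsity $N$ gives $L=N$ and $\eta_g=0$. ■

### 4.3 Optimality analysis

**Theorem 2** *Let $N\ge12$, $8\le s\le N$, $M\ge1$ and $0\le\eta\le1$. For any law of $\tau$, every decoder satisfying Assumptions 1 and 2 has*

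$$\beta\ge c\,(1-\mu)^2\,V.$$

The idea is to hide a sparse perturbation of norm $h\approx L/M$ in the gradient. It changes only about $Mh$ signs, too few to identify it among $e^{cL}$ candidates. It should then act like noise of size $h$, leaving Fisher information of order $M/h$ about each unused coordinate. Lemmas 4 and 5 make this precise.

**The hard family.** Let $N_1=\lfloor N/4\rfloor$. Partition the coordinates into $\{1\},I_0,I_1,I_2$ with

$$|I_0|=5,\qquad|I_1|=N_1,\qquad p:=|I_2|=N-6-N_1\ge N/4.$$

For a value of $d$ chosen below, take $\mathcal Z\subset\mathbb R^{I_1}$ from Lemma 1, and let

$$0<h\le h_0:=\min\Big\{\frac12,\frac{\log|\mathcal Z|}{12M}\Big\},\qquad a=\sqrt{1-h^2}.\tag{9}$$

Let $W$ be uniform on the unit sphere of $\mathbb R^{I_0}$, and let $Z$ be independent and uniform on $\mathcal Z$. Denote by $\Pi$ the law of $\theta=h(W+Z)/\sqrt2$, so that $\|\theta\|=h$. For $i\in I_2$ and $\alpha\in\mathbb R$, define the unit vector

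$$g(i,\alpha,\theta)=a(e_1\cos\alpha+e_i\sin\alpha)+\theta.\tag{10}$$

Two choices of $(d,h)$ place all these vectors in $\Sigma$.

- Take $d=\min\{s-7,N_1\}$ and $h=h_0$. The vectors are $s$-sparse. Since $s-7\ge s/8$ and $N_1\ge N/8$, we have $\log|\mathcal Z|\ge cL$, and so $h\ge c\min\{1,L/M\}$.
- If $\eta>0$, take $d=N_1$ and $h=\min\{h_0,\eta\}$. The vectors lie within $\eta$ of a $2$-sparse vector, and $h\ge c\min\{1,\eta,N/M\}$.

We fix the choice with the larger $h$. By (4),

$$ph/M\ge cV.\tag{11}$$

**The averaged likelihood.** For $b\in\mathbb R^M$, let

$$q(y;b)=\Pi\{\theta:\operatorname{sign}(b+\Phi\theta)=y\}.$$

This function depends on $\Phi$ only through the columns in $I_0\cup I_1$. For almost every $\Phi$, each $\langle\varphi_j,\theta\rangle$ has a bounded density, because a coordinate of $W$ does. Hence $q$ is Lipschitz in $b$ and differentiable almost everywhere. Where it is differentiable and equal to zero, its gradient vanishes.

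From now on put $b=a\Phi e_1-\tau$. Given $\tau$ and the other columns, the $b_j$ are independent Gaussians with densities at most $1/(a\sqrt{2\pi})\le1$. Define

$$J=\mathbb E\sum_{y:\,q(y;b)>0}\frac{\|\nabla_bq(y;b)\|^2}{q(y;b)}.$$

**Lemma 4** *There is an absolute constant $C_0$ such that $J\le\bar J:=C_0M/h$.*

**Proof.** Write $J=\sum_jJ_j$, where $J_j$ is the contribution of $\partial/\partial b_j$, and fix $j$. For a pattern $y'$ of the other $M-1$ signs, let

$$\omega(y')=\Pi\{\theta:\operatorname{sign}(b_k+\langle\varphi_k,\theta\rangle)=y'_k\text{ for all }k\ne j\}.$$

*Step 1: the patterns are not too spread out.* For fixed $\theta$, the variables $\langle\varphi_k,\theta\rangle$ are independent $\mathcal N(0,h^2)$ and independent of $b$. Therefore $\mathbb E[\omega(y')\mid b]$ is a product distribution in $y'$. In its $k$-th factor, the less likely sign has probability at most $e^{-b_k^2/(2h^2)}$. Applying Jensen's inequality given $b$, and then the density bound given $\tau$, we obtain

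$$\mathbb E\sum_{y'}\omega(y')^{2/3}\le\mathbb E\prod_{k\ne j}\big(1+e^{-b_k^2/(3h^2)}\big)\le(1+\sqrt{3\pi}\,h)^M\le e^{4Mh}\le|\mathcal Z|^{1/3}.\tag{12}$$

The last inequality is (9).

*Step 2: the posterior is not concentrated.* Condition on $\tau$ and on all rows except the $j$-th. Fix $y'$ with $\omega=\omega(y')>0$, and let $\nu$ be $\Pi$ conditioned on that pattern. Then $\nu\le\Pi/\omega$, and $\nu$ does not depend on $\varphi_j$.

Two points $\theta,\theta'$ with different $Z$-components are at distance at least $h/(2\sqrt2)$. For pairs with the same $Z$-component, use $\nu\le\Pi/\omega$ in the inner integral. The function $\|W-W'\|^{-3}$ is integrable in $W'$ over the four-dimensional sphere, so

$$\iint\frac{d\nu(\theta)\,d\nu(\theta')}{\|\theta-\theta'\|^3}\le\frac C{h^3}\Big(1+\frac1{\omega|\mathcal Z|}\Big).\tag{13}$$

*Step 3: its random projection is smooth.* We use the Fourier argument familiar from projection theorems in geometric measure theory [16]. Let $F$ and $\chi$ be the distribution function and characteristic function of $-\langle\varphi_j,\theta\rangle$ under $\nu$. Put $B=(2\pi)^{-1}\int t^2|\chi(t)|^2dt$. Averaging over $\varphi_j$ gives

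$$\mathbb E_{\varphi_j}B=\frac1{2\pi}\iint\Big(\int t^2e^{-t^2\|\theta-\theta'\|^2/2}\,dt\Big)d\nu\,d\nu=\frac1{\sqrt{2\pi}}\iint\frac{d\nu\,d\nu}{\|\theta-\theta'\|^3}.\tag{14}$$

By (13), $B$ is finite almost surely. Plancherel's theorem then shows that $F$ has a locally absolutely continuous density $\rho$ with $\int(\rho')^2=B$.

*Step 4: summation.* The two completions of $y'$ have likelihoods $\omega F(b_j)$ and $\omega(1-F(b_j))$. If $0<F(b_j)<1$, together they contribute

$$\omega\,\frac{\rho(b_j)^2}{F(b_j)(1-F(b_j))}$$

to $J_j$. Otherwise $\rho(b_j)=0$ and they contribute nothing. The function $F$ does not involve the first entry of $\varphi_j$. We may therefore integrate over $b_j$ first, and Lemma 2 bounds the result by $12\,\omega B^{1/3}$. Jensen's inequality with (13) and (14), followed by (12), gives

$$J_j\le\frac Ch\,\mathbb E\sum_{y'}\Big(\omega(y')+\frac{\omega(y')^{2/3}}{|\mathcal Z|^{1/3}}\Big)\le\frac{2C}h.$$

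Summing over $j$ proves the lemma. ■

Let $\lambda$ be the product of the law of $(\Phi,\tau)$, the law of any internal randomness of the decoder, and counting measure on $\{-1,1\}^M$. If $\theta\sim\Pi$ and the gradient is $g(i,\alpha,\theta)$, the server's data have $\lambda$-density $\psi_{i,\alpha}^2$, where

$$\psi_{i,\alpha}=\sqrt{q(y;b_{i,\alpha})},\qquad b_{i,\alpha}=a(\Phi e_1\cos\alpha+\Phi e_i\sin\alpha)-\tau.$$

The function $\psi=\psi_{i,0}$ does not depend on $i$. We write $\|\cdot\|_\lambda$ and $\langle\cdot,\cdot\rangle_\lambda$ for the norm and inner product of $L^2(\lambda)$.

**Lemma 5** *As $\alpha\to0$, $(\psi_{i,\alpha}-\psi)/\alpha$ converges in $L^2(\lambda)$ to a function $D_i$. This function vanishes on $\{\psi=0\}$ and satisfies $\|D_i\|_\lambda^2=a^2J/4$.*

**Proof.** Set $D_i=a\langle\nabla_bq(y;b),\Phi e_i\rangle/(2\psi)$ on $\{\psi>0\}$, and $D_i=0$ elsewhere. The column $\Phi e_i$ is standard Gaussian and independent of everything else in this expression. This gives the stated norm, which is finite by Lemma 4.

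Let $\mathcal R_t$ replace the pair of columns $(\Phi e_1,\Phi e_i)$ by

$$(\Phi e_1\cos t+\Phi e_i\sin t,\ -\Phi e_1\sin t+\Phi e_i\cos t).$$

This map preserves $\lambda$. It sends $b$ to $b_{i,t}$ and $a\Phi e_i$ to $db_{i,t}/dt$.

For $\kappa>0$, the function $t\mapsto\sqrt{q(y;b_{i,t})+\kappa}$ is Lipschitz. By Fubini's theorem, for $\lambda$-almost all data the chain rule applies at almost every $t$. The derivative is bounded in absolute value by $|D_i\circ\mathcal R_t|$, and it tends to $D_i\circ\mathcal R_t$ as $\kappa\downarrow0$. Dominated convergence gives

$$\psi_{i,\alpha}-\psi=\int_0^\alpha D_i\circ\mathcal R_t\,dt.$$

Rotations act continuously on $L^2(\lambda)$, so the claim follows on dividing by $\alpha$. ■

**Proof of Theorem 2.** We apply the Cramér–Rao argument in its quadratic-mean form [11]. Fix $i\in I_2$. By Lemma 3,

$$\int\tilde g_i\,\psi_{i,\alpha}^2\,d\lambda=aA_{i1}\cos\alpha+aA_{ii}\sin\alpha+(A\,\mathbb E\theta)_i.$$

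Subtracting the value at $\alpha=0$ and letting $\alpha\to0$ gives

$$aA_{ii}=\lim_{\alpha\to0}\Big\langle\frac{\psi_{i,\alpha}-\psi}{\alpha},\ \tilde g_i\psi_{i,\alpha}+\tilde g_i\psi\Big\rangle_\lambda.$$

By Assumption 1, $\|\tilde g_i\psi_{i,\alpha}\|_\lambda\le1+\sqrt\beta$. Also $\tilde g_i\psi_{i,\alpha}\to\tilde g_i\psi$ almost everywhere, so this convergence holds weakly in $L^2(\lambda)$. Lemma 5 now yields

$$a(1-\mu)\le aA_{ii}=2\langle D_i,\tilde g_i\psi\rangle_\lambda\le a\sqrt J\,\|\tilde g_i\psi\|_\lambda.$$

At $\alpha=0$ the gradient is $ae_1+\theta$, which vanishes on $I_2$. Thus $\|\tilde g_i\psi\|_\lambda^2$ is the mean squared error in coordinate $i$, under a prior that is the same for all $i\in I_2$. Summing, and using Lemma 4 and (11), we get

$$\beta\ge\sum_{i\in I_2}\|\tilde g_i\psi\|_\lambda^2\ge\frac{p(1-\mu)^2}{\bar J}\ge c(1-\mu)^2V.$$

This proves the theorem. ■

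By (4), $V=O(1)$ exactly when

$$M\gtrsim\sqrt{Ns\log(eN/s)}+\eta N.\tag{15}$$

For fixed $\beta$ and $\mu$, Theorems 1 and 2 show that this is the order of the number of measurements required. With only $M=O(L)$ measurements, a decoder of bounded error can satisfy Assumption 2 only if $1-\mu=O(\sqrt{L/N})$. This includes any decoder based on $\ell_1$ minimization.

### 4.4 Convergence analysis

At iteration $t$, the server decodes the $K$ messages as in Theorem 1 and sets

$$w_{t+1}=w_t-\frac\gamma K\sum_{k=1}^K\tilde g_t^{(k)}.$$

We first treat the non-convex setting of [18].

**Assumption 3** *The objective $f$ has an $l$-Lipschitz gradient, and $f(w_0)-\inf f\le\Delta$.*

**Assumption 4** *Given the past, the gradients $g_t^{(k)}$ are independent, with mean $\nabla f(w_t)$, variance at most $\sigma^2$ and second moment at most $G^2$. Each is a non-negative multiple of a vector in $\Sigma$.*

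Neither assumption concerns the reconstruction error, and $\nabla f$ need not be sparse.

**Theorem 3** *Under Assumptions 3 and 4, let $\bar\sigma^2=(\sigma^2+CVG^2)/K$ and $\gamma=\min\{1/l,\sqrt{2\Delta/(l\bar\sigma^2T)}\}$. Then*

$$\mathbb E\Big[\frac1T\sum_{t=0}^{T-1}\|\nabla f(w_t)\|^2\Big]\le\frac{2l\Delta}T+\sqrt{\frac{8l\Delta(\sigma^2+CVG^2)}{KT}}.$$

**Proof.** By Theorem 1 and independence, the averaged gradient is conditionally unbiased with variance at most $\bar\sigma^2$. The rest is the standard argument of [9]. Smoothness and $\gamma\le1/l$ give

$$\mathbb Ef(w_{t+1})\le\mathbb Ef(w_t)-\frac\gamma2\mathbb E\|\nabla f(w_t)\|^2+\frac{l\gamma^2\bar\sigma^2}2.$$

Summing over $t$ bounds the left side of the theorem by $2\Delta/(\gamma T)+l\gamma\bar\sigma^2$. Substituting $\gamma$ gives the result. ■

A server might try to avoid Theorem 2 by accepting bias, or by decoding all messages jointly. We show that this does not improve the long-run worst-case rate.

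Consider convex functions $f$ with $1$-Lipschitz gradient on the unit ball, whose stochastic gradients are unbiased and lie in $\Sigma$. In each of $T$ rounds the server chooses a point, and each worker encodes an independent stochastic gradient at that point by (3). The server may use all past messages in any way, and finally outputs a point $\hat w$ in the ball. Let $\mathcal E(K,T)$ be the minimax value of $\mathbb Ef(\hat w)-\min f$.

**Theorem 4** *Let $N\ge12$ and $8\le s\le N$.*

*(a) For $\tau=0$ and all $K,T$,*
$$\mathcal E(K,T)\le C\Big(\frac1T+\sqrt{\frac{1+V}{KT}}\Big).$$

*(b) For any law of $\tau$ there is $n_0$, depending on $N,M,s,\eta$ and that law, such that $KT\ge n_0$ implies*
$$\mathcal E(K,T)\ge c\sqrt{\frac{1+V}{KT}}.$$

**Proof.** For this class of functions, averaged projected SGD with unbiased gradients of variance at most $\bar\sigma^2$ has expected error at most $C(1/T+\bar\sigma/\sqrt T)$ [5, Theorem 6.3]. Theorem 1 gives $\bar\sigma^2=(1+CV)/K$, which proves (a).

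For (b) we use Assouad's method [22]. Put $n=KT$ and $\alpha=p/(4\sqrt{n\bar J})$. Given $\varepsilon\in\{-1,1\}^{I_2}$, generate a stochastic gradient by drawing, independently, a uniform $i\in I_2$, a uniform sign $\zeta$, and $\theta\sim\Pi$. Return

$$\zeta(ae_1\cos\alpha+\theta)+a\varepsilon_ie_i\sin\alpha\in\Sigma.$$

This is an unbiased gradient of the linear function $f_\varepsilon(w)=(a\sin\alpha/p)\langle\varepsilon,w\rangle$. It does not depend on the query point, so the server receives $n$ independent, identically distributed messages.

Reveal $\zeta$ to the server, and multiply the columns of $\Phi$ outside $I_2$ by $\zeta$. The transformed message is independent of $\zeta$ and has $\lambda$-density $\Psi_\varepsilon^2$, where

$$\Psi_\varepsilon=\Big(\frac1p\sum_{i\in I_2}\psi_{i,\varepsilon_i\alpha}^2\Big)^{1/2}.$$

We claim that, as $\alpha\to0$,

$$\frac{\Psi_\varepsilon-\psi}\alpha\to\frac1p\sum_{i\in I_2}\varepsilon_iD_i\quad\text{in }L^2(\lambda).\tag{16}$$

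Every sequence $\alpha\to0$ has a subsequence along which the quotients $(\psi_{i,\varepsilon_i\alpha}-\psi)/\alpha$ converge to $\varepsilon_iD_i$ almost everywhere and are dominated in $L^2(\lambda)$. The left side of (16) is bounded in absolute value by the largest of their absolute values. On $\{\psi=0\}$ it therefore tends to zero. On $\{\psi>0\}$ it tends to the stated limit, by differentiating the root mean square. Dominated convergence proves (16).

If $\varepsilon$ and $\varepsilon'$ differ only in coordinate $i$, then (16) and Lemmas 4 and 5 give

$$\|\Psi_\varepsilon-\Psi_{\varepsilon'}\|_\lambda=\frac{2\alpha}p\|D_i\|_\lambda+o(\alpha)\le\frac{1+o(1)}{4\sqrt n}.$$

The total variation distance between the laws of $n$ messages is at most $\sqrt n\,\|\Psi_\varepsilon-\Psi_{\varepsilon'}\|_\lambda$. Choose $n_0$ so that, for $n\ge n_0$, this is at most $1/2$ for all such pairs and $\alpha\le1$. For uniformly random $\varepsilon$, it follows that $\mathbb P(\varepsilon_i\hat w_i\ge0)\ge1/4$ for each $i$. Since $\|\hat w\|\le1$,

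$$f_\varepsilon(\hat w)-\min f_\varepsilon\ge\frac{a\sin\alpha}{2\sqrt p}\Big\|\hat w+\frac\varepsilon{\sqrt p}\Big\|^2\ge\frac{a\sin\alpha}{2p^{3/2}}\,\#\{i\in I_2:\varepsilon_i\hat w_i\ge0\}.$$

Taking expectations and using (11) gives

$$\mathcal E(K,T)\ge\frac{a\sin\alpha}{8\sqrt p}\ge c\sqrt{\frac p{n\bar J}}\ge c\sqrt{\frac Vn}.$$

Finally, consider gradients in $\{e_1,-e_1\}$ with mean either $e_1/(4\sqrt n)$ or $-e_1/(4\sqrt n)$, and the corresponding linear objectives. Even without compression, the two laws of $n$ samples are within total variation distance $1/2$. Hence $\mathcal E(K,T)\ge1/(16\sqrt n)$. The two bounds together prove (b). ■

For $T\ge K$, uncompressed SGD has minimax rate $1/\sqrt{KT}$ on this class. When also $KT\ge n_0$, Gaussian one-bit measurements match that rate up to a constant exactly when (15) holds.

## 5 Conclusion

For sparsity $s\ge8$, we found the order of the least variance with which a gradient can be decoded without bias from Gaussian one-bit measurements. Sparsity lowers the number of measurements needed for bounded variance from $N$ to $\sqrt{Ns\log(eN/s)}$, and no decoder satisfying the relative bias condition with a fixed $\mu$ does better in order. The same threshold governs the long-run minimax rate for smooth convex problems.

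The lower bounds concern the encoder (3). They do not cover workers that transmit support indices, matrices designed for the purpose, adaptive thresholds, or error feedback as in [21]. We have not treated $s<8$, and our value of $n_0$ in Theorem 4 is not explicit. Finding the minimax rate for a moderate number of messages, and extending the result to multi-bit quantizers and structured matrices, remain open.
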